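# WHICH INTERACTIONS CAN BE DISCOVERED WITHOUT SPARSITY? MINIMAX LIMITS FOR THE GRID PLOT IN COORDINATEWISE POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GRID plot of Giordano, Lahiri and Parrella (2020) records which covariates of a regression are linear, which are nonlinear and which interact. We determine how much of it can be recovered when the number of relevant covariates and the order of interaction are unrestricted. We assume independent uniform covariates, i.i.d. errors independent of them with bounded fourth moment, and a bounded regression function that is a polynomial of fixed degree in the covariates being examined. The minimax $L^2$ separation rate for an interaction is $n^{-1/4}$ between two linear covariates, and $n^{-1/(4D)}$ between a linear covariate and one of degree $D$. Between two nonlinear covariates it does not tend to zero: in the worst case their interaction graph cannot be estimated asymptotically better than by guessing. These rates follow from a general theorem on testing finite dimensional submodels. For monomial submodels the exponent is one quarter of an optimal ruin probability on the lattice of exponents. The lower bounds need only $n^\gamma$ further relevant covariates, all linear, for any $\gamma>0$.

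*Key words and phrases.* Interaction testing, minimax separation rate, structure discovery, sums of squares.

## 1. Introduction

Finding the structure of a regression function in high dimensions involves more than selecting the relevant covariates. One also wants to know how they act, and with which others. Consider the model

$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

with $d$ covariates, $r$ of which are relevant. Lafferty and Wasserman (2008) and Bertin and Lecué (2008) studied selection for bounded $r$. Comminges and Dalalyan (2012) showed that, over a Sobolev-type class with fixed signal strength, consistent selection requires $r=O(\log n)$. For additive models, Zhang, Cheng and Liu (2011) separated linear from nonlinear covariates.

Giordano, Lahiri and Parrella (2020), hereafter GLP, combine these aims and allow interactions. Call covariate $j$ *relevant* if $\partial_jm\not\equiv0$, *nonlinear* if $\partial_j^2m\not\equiv0$, and *linear* if it is relevant but not nonlinear. Covariates $i\ne j$ *interact* if $\partial_i\partial_jm\not\equiv0$. Thus every factor of $x_1x_2x_3$ is linear. The GRID plot marks the set $A$ of linear covariates by circles and the set $C$ of nonlinear ones by triangles, and displays the interacting pairs.

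GLP's Theorem 3 states that $O(d+r^2)$ marginal tests recover this plot, with both $d$ and $r$ growing as powers of $n$. Besides smoothness and moment conditions, it assumes that certain kernel-dependent functionals of $m$ are at least of order $n^{-\kappa}$, with $\kappa<1/2$. This leaves open what any method can achieve when the signal is the size of the effect itself, such as $\|\partial_i\partial_jm\|_2$.

We answer that question for uniform designs, independent errors with bounded fourth moment, and bounded functions that are polynomials of fixed degree in the covariates being examined. The main findings are as follows.

(a) An interaction among a fixed set of covariates can be detected at a vanishing signal if and only if the model allows at most one of them to be nonlinear. The minimax rate is then $n^{-1/(4D)}$, where $D$ is the largest degree. The upper bound assumes nothing about how $m$ depends on the other covariates.

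(b) For every test of a monomial submodel containing the constants, the minimax rate is $n^{-\rho_*/4}$, where $\rho_*$ is the value of a finite gambling problem. There are no logarithmic factors.

(c) If $m$ has bounded degree in every covariate, then under signal conditions that match these rates up to logarithms, the whole plot except its triangle–triangle entries can be recovered, for any $r\le d$.

(d) Under the same conditions, the triangle–triangle entries cannot be recovered, even if they have constant strength and $r\le n^\gamma$ with $\gamma$ arbitrarily small.

To illustrate (d), let $z$ collect $n^\gamma$ linear covariates and compare

$$m^0=(x_1^2+x_2^2)\,\xi_1(z),\qquad m^1=(x_1^2-x_2^2)\,\xi_1(z)+2x_1x_2\,\xi_2(z). \tag{1.2}$$

Covariates 1 and 2 interact only in $m^1$. We construct a bounded random pair $(\xi_1,\xi_2)$, affine in each coordinate of $z$, whose values at the design points behave like independent rotation-invariant vectors. The data then reveal only the length of the coefficient vector in (1.2), and $(x_1^2+x_2^2)^2=(x_1^2-x_2^2)^2+(2x_1x_2)^2$. Our general theorem says that identities of this kind, holding to accuracy $n^{-1/2}$, are the only obstruction.

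Several ingredients have precedents. Andoni et al. (2014) used squared responses to learn sparse polynomials, and Fan et al. (2016) used them to screen interaction variables in quadratic models. Our tests build on that idea. Wang et al. (2008) let a rough mean imitate a variance in a lower bound, and moduli of continuity as minimax rates go back to Donoho and Liu (1991). Comminges and Dalalyan (2013) found minimax rates for structural null hypotheses when the whole function lies in a smoothness ellipsoid.

On the algebraic side, the role of lattice midpoints in sums of squares is due to Reznick (1989), and Blekherman et al. (2022) relate the dual cones to midpoint convex functions. For related work on semidefinite constraints, see Sturm (2000) on error bounds and Allamigeon, Gaubert and Skomra (2018) on stochastic games. To our knowledge, the two-sided reduction of the testing problem to sums of squares, and the resulting limits for interactions, are new.

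Section 2 formulates the testing problem and Section 3 describes the tests. The main theorems are in Section 4. Section 5 treats bounded interaction order and smaller $r$. All proofs are in the Appendix.

## 2. Background and motivation

We rescale the covariates to $[-1,1]^d$. Integrals and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure, and $|\cdot|$ is the Euclidean norm. A function is *multi-affine* if it is affine in each argument separately. Positive constants $c,c',c_j$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or $d$.

**2.1. The testing problem.** Write $x=(u,z)$ and $X_t=(U_t,Z_t)$, where $u\in[-1,1]^s$ holds the covariates being examined and $s$ is fixed. Let $\phi=(\phi_\beta)_{\beta\in\Lambda}$ be a fixed vector of $q$ linearly independent continuous functions of $u$. Let $\mathcal M$ be the class of functions

$$m(u,z)=\sum_{\beta\in\Lambda}\phi_\beta(u)\,m_\beta(z),\qquad \sup|m|\le1, \tag{2.1}$$

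with measurable coefficients $m_\beta$. For $p\le d-s$, let $\mathcal L_p\subset\mathcal M$ be the subclass in which every $m_\beta$ is a multi-affine function of $z_1,\dots,z_p$.

Fix disjoint nonempty sets $\Lambda_0,\Lambda_1\subset\Lambda$, where $\Lambda_0$ contains an index $0$ with $\phi_0\equiv1$. We test

$$\mathcal H_0:\ m_\beta\equiv0\ \text{ for all }\beta\notin\Lambda_0\qquad\text{against}\qquad \mathcal H_1:\ \Delta(m):=\Big(\sum_{\beta\in\Lambda_1}\|m_\beta\|^2\Big)^{1/2}\ge\delta .$$

For $\mathcal F\subset\mathcal M$, the *separation radius* $\delta_n(\mathcal F)$ is the infimum of those $\delta$ for which some test has maximal type I error plus maximal type II error at most $1/2$. The maxima run over $m\in\mathcal F$ and over the error laws allowed in Section 4.1. An empty alternative has type II error zero.

**2.2. Motivation and main ideas.** For a matrix $G$ indexed by $\Lambda$, put $v_G(u)=\phi(u)^TG\phi(u)$. Independence of $U$, $Z$ and $\varepsilon$ gives

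$$E(Y^2\mid U=u)=v_G(u),\qquad G_{\beta\beta'}=\int m_\beta m_{\beta'}+E\varepsilon^2\,\mathbf 1\{\beta=\beta'=0\}. \tag{2.2}$$

This function lies in a space of fixed dimension, so it can be estimated at rate $n^{-1/2}$ whatever $d$ is. It need not determine $G$, but positive semidefiniteness limits how much of $G$ can be hidden.

Let $\mathcal G$ be the set of positive semidefinite matrices of trace at most one, and let $\mathcal G_0$ consist of those that vanish outside $\Lambda_0\times\Lambda_0$. Define

$$\omega(\tau)=\max\Big\{\Big(\sum_{\beta\in\Lambda_1}G_{\beta\beta}\Big)^{1/2}:\ G\in\mathcal G,\ G^0\in\mathcal G_0,\ \|v_G-v_{G^0}\|_\infty\le\tau\Big\}. \tag{2.3}$$

The function $\omega$ is nondecreasing and at most one. Taking $G^0=0$ shows that $\omega(\tau)\gtrsim\sqrt\tau$ for $\tau\le1$. Scaling both matrices gives

$$\omega(a\tau)\ge\sqrt a\,\omega(\tau),\qquad 0\le a\le1. \tag{2.4}$$

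## 3. The tests

**3.1. Construction.** Fix an error probability $\eta\in(0,1/2)$ and an orthonormal basis $(w_l)$ of the span of the products $\phi_\beta\phi_{\beta'}$. Estimate each $E[Y^2w_l(U)]$ by a median of means, and let $\hat v$ be the resulting estimate of (2.2).

Put $c_0=2+1/\lambda_{\min}(\int\phi\phi^T)$ and $\tau_\eta=\{\log(2/\eta)/n\}^{1/2}$. Reject $\mathcal H_0$ if

$$\min_{G^0\in\mathcal G_0}\|\hat v-c_0v_{G^0}\|_\infty>c_*\tau_\eta, \tag{3.1}$$

where $c_*$ is the constant in (A.1). The test uses only the pairs $(U_t,Y_t)$.

**3.2. Filling in the GRID plot.** Suppose that $m$ has degree at most $D\ge2$ in each covariate. Apply (3.1) with $\phi_\beta(u)=u^\beta$, $\Lambda_1=\Lambda\setminus\Lambda_0$ and $\eta=1/(3nd^2)$, in three steps.

1. For each covariate, test $\Lambda_0=\{0,1\}$ within $\Lambda=\{0,\dots,D\}$. The rejections form $\hat C$.
2. For each covariate outside $\hat C$, test $\Lambda_0=\{0\}$ within $\Lambda=\{0,1\}$. The rejections form $\hat A$.
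3. For distinct $i\in\hat A$ and $j\in\hat A\cup\hat C$, test $\Lambda_0=\{\beta:\beta_1\beta_2=0\}$. Use $\Lambda=\{0,1\}^2$ if $j\in\hat A$, and $\Lambda=\{0,1\}\times\{0,\dots,D\}$ if $j\in\hat C$.

## 4. Theoretical properties

**4.1. Assumptions.** We use the following conditions throughout.

- **A1.** The $X_t$ are i.i.d. uniform on $[-1,1]^d$.
- **A2.** The $\varepsilon_t$ are i.i.d. and independent of the covariates, with $E\varepsilon_1=0$ and $E\varepsilon_1^4\le3$.

A1 is the design in GLP's Theorem 3. The tests do not need to know the error variance. All lower bounds use standard normal errors, and they hold even when this law and the positions of $z_1,\dots,z_p$ are known.

**4.2. Minimax separation rates.** The first result shows that (3.1) is rate optimal, although it discards all but $s$ covariates.

**THEOREM 1.** *Suppose that A1 and A2 hold. There are constants $c_1,c_2$, depending only on $\phi,\Lambda_0,\Lambda_1$, with the following properties.*

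(a) (UPPER BOUND) *If $\delta\ge c_1\omega(\tau_\eta)$, both error probabilities of (3.1) are at most $\eta$, uniformly over $\mathcal M$.*

(b) (LOWER BOUND) *Let $p=p_n\le d-s$ and $k=k_n$ satisfy $\binom pk\ge n^2(\log n)^{13}$. Then, for all large $n$,*

$$\delta_n(\mathcal L_p)\ge c_2\,3^{-k/2}\,\omega(n^{-1/2}).$$

*In particular, if $n^\gamma\le p\le d-s$ for a fixed $\gamma>0$, then, with constants that may depend on $\gamma$,*

$$\delta_n(\mathcal L_p)\asymp\delta_n(\mathcal M)\asymp\omega(n^{-1/2}).$$

Thus $n^\gamma$ linear covariates are as harmful, up to a constant, as an arbitrary dependence on any number of covariates.

Now let $\Lambda\subset\{0,1,2,\dots\}^s$ and $\phi_\beta(u)=u^\beta$. Let $\rho:\Lambda\to[0,1]$ be the largest function that vanishes on $\Lambda_0$ and satisfies

$$\rho(\beta)\le\tfrac12\{\rho(\beta+e)+\rho(\beta-e)\}\qquad\text{whenever }\beta,\ \beta\pm e\in\Lambda. \tag{4.1}$$

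It exists because these constraints are preserved by pointwise suprema. It can be computed by linear programming.

The function $\rho$ is also a ruin probability. A gambler at $\beta$ may quit, or may choose $e\ne0$ with $\beta\pm e\in\Lambda$ and move to one of these two points by a fair coin toss. Then $\rho(\beta)$ is the smallest achievable probability of never reaching $\Lambda_0$.

**THEOREM 2.** *In the monomial case, put $\rho_*=\min_{\beta\in\Lambda_1}\rho(\beta)$. Then $\omega(\tau)\asymp\tau^{\rho_*/2}$ for $0<\tau\le1$. Hence, under A1 and A2, if $n^\gamma\le p\le d-s$ for a fixed $\gamma>0$,*

$$\delta_n(\mathcal L_p)\asymp\delta_n(\mathcal M)\asymp n^{-\rho_*/4}.$$

**COROLLARY 1.** *Under the conditions of Theorem 2, the separation rates are as follows. In each row $\Lambda=\prod_{j\le s}\{0,\dots,D_j\}$, with all $D_j\ge1$.*

| | Degrees $(D_1,\dots,D_s)$ | Null hypothesis | Signal | Rate |
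|---|---|---|---|---|
| (i) | $(D,1,\dots,1)$ | $\partial_1\cdots\partial_sm\equiv0$ | $\lVert\partial_1\cdots\partial_sm\rVert$ | $n^{-1/(4D)}$ |
| (ii) | $D_1,D_2\ge2$ | $\partial_1\cdots\partial_sm\equiv0$ | $\lVert\partial_1\cdots\partial_sm\rVert$ | $1$ |
| (iii) | $(D,D)$ | $\partial_1\partial_2m\equiv0$ | $\lVert m_{(i,j)}\rVert$, for given $1\le i,j\le D$ | $n^{-(i+j-D)_+/(4D)}$ |
| (iv) | $(D)$, $D\ge2$ | $\partial_1^2m\equiv0$ | $\lVert\partial_1^2m\rVert$ | $n^{-1/(4D-4)}$ |
| (v) | $(D,D)$, $D\ge2$ | $m$ jointly affine in $u$ | $L^2$ norm of the Hessian in $u$ | $n^{-1/(8D-8)}$ |

Rows (i) and (ii) give the dichotomy for interactions. Row (iii) locates the obstruction: an interaction monomial can be hidden at constant strength exactly when its total degree is at most $D$.

**REMARK 4.1.** Ordinary convexity cannot replace (4.1). In row (v) we have $\rho_*=\rho(1,1)=1/(2D-2)$. However, $(1,1)$ is a convex combination of $(1,0)$, $(0,1)$ and $(D,D)$ with weight only $1/(2D-1)$ on the last point. The gap between convexity and midpoint convexity, which underlies Motzkin's nonnegative polynomial that is not a sum of squares, therefore changes a minimax exponent.

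**REMARK 4.2.** Smoothness cannot replace the polynomial assumption. Take $\phi=(1,\cos u,\sin u)$, with only the constant in the null model and the other two functions in $\Lambda_1$. The identity $\cos^2u+\sin^2u=1$ gives $\omega(0)>0$. By Theorem 1, even the relevance of this covariate cannot be tested at a vanishing signal in the presence of $n^\gamma$ linear covariates.

**4.3. Recovery of the plot.** Put $\ell_n=\log(nd)/n$. For $D\ge2$ and $K>0$, let $\mathcal P(D,K)$ be the class of functions with $\sup|m|\le1$ and degree at most $D$ in each covariate that satisfy

$$
\begin{aligned}
\|\partial_j^2m\|&\ge K\ell_n^{1/(4D-4)} &&\text{for } j\in C,\\
\|\partial_jm\|&\ge K\ell_n^{1/4} &&\text{for } j\in A,\\
\|\partial_i\partial_jm\|&\ge K\ell_n^{1/4} &&\text{for interacting } i,j\in A,\\
\|\partial_i\partial_jm\|&\ge K\ell_n^{1/(4D)} &&\text{for interacting } i\in A,\ j\in C .
\end{aligned}\tag{4.2}
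$$

**THEOREM 3.** *Suppose that A1 and A2 hold, $D\ge2$ is fixed and $n\ge2$.*

(a) (RECOVERABLE ENTRIES) *Let $K$ exceed a constant depending only on $D$, and let $m\in\mathcal P(D,K)$. With probability at least $1-1/n$, the procedure of Section 3.2 uses at most $2d+r^2$ tests and returns exactly $A$, $C$ and all interacting pairs with a member in $A$.*

(b) (UNRECOVERABLE ENTRIES) *Fix $s\ge2$ and $K,\gamma>0$, and suppose that $d\ge n^\gamma$ and $\log d=O(\log n)$. Let $H(m)$ be the interaction graph on $C$. Let $\mathcal F_n(c)$ consist of those $m\in\mathcal P(D,K)$ with $r\le n^\gamma$, $C=\{1,\dots,s\}$, and $\|\partial_i\partial_jm\|\ge c$ on every edge of $H(m)$. There is a constant $c>0$ such that*

$$\sup_{\hat H}\ \inf_{m\in\mathcal F_n(c)}P_m\{\hat H=H(m)\}\le2^{-\binom s2}+o(1),$$

*where the errors are standard normal and the supremum is over all estimators.*

A uniformly random guess attains the bound in (b). By Corollary 1, each exponent in (4.2) is minimax for the corresponding single test. We do not claim that the logarithms are necessary.

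**REMARK 4.3.** By Markov's inequality for polynomials, members of $\mathcal P(D,K)$ have partial derivatives of order $l$ bounded by $D^{2l}$. They therefore satisfy GLP's smoothness assumption. In the examples proving (b), every nonzero first or second partial derivative has norm at least $c'n^{-2\gamma}$, and $\gamma$ is arbitrarily small. So no method can recover the whole plot under a signal condition $n^{-\kappa}$ on these norms, for any $\kappa>0$. This does not contradict GLP's Theorem 3, whose signal condition concerns different functionals.

## 5. Extensions to bounded order and fewer relevant covariates

The examples above have interactions of growing order and polynomially many relevant covariates. The next result quantifies the role of each feature. Let $\mathcal L_{p,k}\subset\mathcal L_p$ be the subclass whose coefficients $m_\beta$ have total degree at most $k$. Its interactions have order at most $s+k$.

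**THEOREM 4.** *Suppose that A1 and A2 hold and $p\le d-s$.*

(a) (BOUNDED ORDER) *For fixed $k\ge1$ and $p\ge n^{3/k}$, we have $\delta_n(\mathcal L_{p,k})\gtrsim n^{-3/(2k)}\omega(n^{-1/2})$ for large $n$, with a constant depending on $k$.*

(b) (LOGARITHMIC BOUNDARY) *If $p/\log n\to\infty$, then $\delta_n(\mathcal L_p)\ge n^{-o(1)}\omega(n^{-1/2})$. If $p=o(\log n)$, then $\delta_n(\mathcal L_p)\le n^{-1/2+o(1)}$.*

(c) (SIZE OF THE UNDETECTABLE SIGNAL) *Suppose that $\inf_{\tau>0}\omega(\tau)>0$, and let $p=\lceil n^\gamma\rceil$ for a fixed $\gamma>0$. Then, for all large $n$,*

$$c\,3^{-1/\gamma}\le\delta_n(\mathcal L_p)\le c'\,3^{-1/\gamma},$$

*where $c,c'$ do not depend on $\gamma$.*

By (a), none of our exponents can be improved in a statement covering every fixed order of interaction, which is the setting GLP emphasize. We do not determine the exact exponent for each individual order. By (b), the exponents are in force as soon as $p$ grows faster than $\log n$.

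## Appendix: Proofs

**A.1. Proof of Theorem 1(a).** For i.i.d. variables with variance at most $V$, the median of means estimates the mean within $c\sqrt V\tau_\eta$ with probability at least $1-\eta$, provided $\tau_\eta$ is below an absolute constant (Lugosi and Mendelson (2019)).

The variables $Y^2w_l(U)$ have bounded variance. A union bound and equivalence of norms therefore give, with probability at least $1-\eta$,

$$\|\hat v-v_G\|_\infty\le c_*\tau_\eta, \tag{A.1}$$

where $G$ is as in (2.2). When $\tau_\eta$ exceeds a constant, we take $\hat v=0$, and (A.1) holds after enlarging $c_*$.

Since $1\ge\|m\|^2\ge\lambda_{\min}(\int\phi\phi^T)\sum_\beta\|m_\beta\|^2$ and $E\varepsilon^2\le2$, we have $G/c_0\in\mathcal G$. Under $\mathcal H_0$ we have $G/c_0\in\mathcal G_0$, so the test accepts on the event (A.1).

Conversely, suppose that (A.1) holds and the test accepts. Then $\|v_{G/c_0}-v_{G^0}\|_\infty\le2c_*\tau_\eta/c_0$ for some $G^0\in\mathcal G_0$. By (2.3) and (2.4), for $c_1$ large enough,

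$$\Delta(m)\le\sqrt{c_0}\,\omega(2c_*\tau_\eta/c_0)<c_1\omega(\tau_\eta).\qquad\square$$

**A.2. Three lemmas.** The first lemma simulates a Gaussian response from a few bounded variables with the same mean. It is a Bernoulli factory in the spirit of Keane and O'Brien (1994), using Poisson thinning as in Beskos, Papaspiliopoulos and Roberts (2006).

**LEMMA 1.** *Let $M=\lceil(\log n)^6\rceil$. There is a randomized map $[-1,1]^M\to\mathbb R$ with the following property. If its inputs are i.i.d. with mean $\mu$, its output is within $o(1/n)$ of $N(\mu,1)$ in total variation, uniformly over the input law.*

**PROOF.** Put $T=\log n$ and $\nu=(T+1)^2$. In one trial, draw $y$ uniformly from $[-T,T]$, draw $L\sim\mathrm{Poisson}(\nu)$, and read $2L$ fresh inputs $a_1,\dots,a_{2L}$. The variables

$$V_i=\tfrac12\{1+(y-a_{2i-1})(y-a_{2i})\}$$

lie in $[0,\nu]$, because $(y-a)(y-a')\ge-(a-a')^2/4\ge-1$. Accept $y$ with probability $\prod_{i\le L}(1-V_i/\nu)$. Given $y$, the probability of acceptance is

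$$\exp\{-E(V_1\mid y)\}=e^{-1/2}e^{-(y-\mu)^2/2}.$$

So a trial succeeds with probability at least $c/T$. An accepted value has law $N(\mu,1)$ conditioned on $[-T,T]$, which is within $2e^{-(T-1)^2/2}$ of $N(\mu,1)$.

Run $\lceil T^3\rceil$ trials and return the first accepted value. They all fail with probability at most $e^{-cT^2}$. The number of inputs read is twice a Poisson variable of mean $O(T^5)$, so it exceeds $M$ with probability at most $\exp\{O(T^5)-T^6/2\}$. In either exceptional case return $0$. $\square$

Let $\xi:[-1,1]^p\to\mathbb R^q$ be a random map, viewed as a function of $z$, and let $P$ be a measurable map from $[-1,1]^s$ to the unit ball of $\mathbb R^q$. Denote by $Q_P$ the law of the sample when

$$Y_t=\langle\xi(Z_t),P(U_t)\rangle+\varepsilon_t,\qquad\varepsilon_t\sim N(0,1),$$

with $\xi$ drawn once, independently of covariates and errors. Denote by $Q_P'$ the law when each observation uses its own independent copy of $\xi$.

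**LEMMA 2.** *Fix $q$ and consider either of two cases.*

- *Case 1: $\binom pk\ge n^2(\log n)^{13}$, and $\lambda_n=c\,3^{-k}$ for a suitable $c=c(q)$.*
- *Case 2: $k$ is fixed, $p=\lceil n^{3/k}\rceil$, and $\lambda_n=3^{-k}/(8p)$.*

*There is a random $\xi$ with multi-affine components, of degree at most $k$ in Case 2, such that:*

(i) *$|\xi|\le1$ everywhere, and $O\xi$ has the law of $\xi$ for every orthogonal matrix $O$;*

(ii) *$\int\xi\xi^T\succeq\lambda_nI$ with probability tending to one;*

(iii) *$\sup_P\mathrm{TV}(Q_P,Q_P')\to0$.*

**PROOF.** Let $N=\binom pk$ and $z^S=\prod_{i\in S}z_i$. With i.i.d. vectors $\Gamma_S\sim N(0,I_q)$, set

$$g(z)=N^{-1/2}\sum_{|S|=k}\Gamma_Sz^S,\qquad \mathcal K(z,z')=N^{-1}\sum_{|S|=k}z^Sz'^S .$$

The components of $g$ are independent Gaussian fields with covariance $\mathcal K$. For independent uniform points of $\{-1,1\}^p$, or of $[-1,1]^p$, orthogonality gives $E\mathcal K^2\le1/N$.

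We also need a Gaussian comparison. If $\Sigma,\Sigma_0\succeq I$, bounding the divergence by its symmetrized version gives

$$\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,\Sigma_0)\}\le\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}(\Sigma-\Sigma_0)\}\le\tfrac12\|\Sigma-\Sigma_0\|_F^2. \tag{A.2}$$

*Case 1.* Let $\psi(w)=w/|w|$ and $\zeta\sim N(0,I_q)$. Let $B^z\in\{-1,1\}^p$ have independent coordinates with means $z_1,\dots,z_p$. Take $\zeta$, $B^z$ and $\Gamma$ independent, and define

$$\xi(z)=E\{\psi(g(B^z)+\zeta)\mid\Gamma\}.$$

This is multi-affine in $z$, and (i) is immediate.

For (ii), let $E_b$ denote the average over $b\in\{-1,1\}^p$. For each such $b$, the vector $g(b)$ is standard normal and $\xi(b)$ is a fixed bounded function of it. For any $F$ that is square integrable under the Gaussian measure, the Hermite expansion gives

$$|\mathrm{Cov}\{F(g(b)),F(g(b'))\}|\le|\mathcal K(b,b')|\operatorname{Var}F .$$

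Hence $E_bF(g(b))$ has variance at most $N^{-1/2}\operatorname{Var}F$. Applying this entrywise gives, in probability,

$$E_b\,g(b)g(b)^T\to I,\qquad E_b\,\xi(b)g(b)^T\to\kappa_qI.$$

Here $\kappa_q=E|W|/(2q)>0$ with $W=g(b)+\zeta\sim N(0,2I_q)$, because $E\{g(b)\mid W\}=W/2$.

For a unit vector $\theta$, write $\langle\theta,\xi(z)\rangle=\sum_Sf_Sz^S$. Since $\langle\theta,g\rangle$ is homogeneous of degree $k$, the Cauchy–Schwarz inequality yields

$$\int\langle\theta,\xi\rangle^2=\sum_S3^{-|S|}f_S^2\ \ge\ 3^{-k}\,\frac{\{E_b\langle\theta,\xi(b)\rangle\langle\theta,g(b)\rangle\}^2}{E_b\langle\theta,g(b)\rangle^2}.$$

With probability tending to one, the right side is at least $3^{-k}\kappa_q^2/8$ for all $\theta$ simultaneously. This proves (ii).

For (iii), given the design, draw independent copies $B_{t1},\dots,B_{tM}$ of $B^{Z_t}$, independently over $t$. With independent standard normal vectors $\zeta_{tl}$, form the array

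$$W_{tl}=g(B_{tl})+\zeta_{tl},\qquad t\le n,\ l\le M .$$

Form a second array in the same way, but with an independent copy of $g$ in each row.

Given $X$ and $B$, each of the $q$ independent coordinates of the first array is centered Gaussian with covariance $I+(\mathcal K(B_{tl},B_{t'l'}))$. For the second array the entries with $t\ne t'$ are replaced by zero. For $t\ne t'$, the points $B_{tl}$ and $B_{t'l'}$ are unconditionally independent and uniform. By (A.2), the divergence between the two joint laws of $(X,B,W)$ is at most

$$qn^2M^2/(2N)=O(1/\log n).$$

Now apply Lemma 1 separately in each row $t$, to the inputs $\langle\psi(W_{tl}),P(U_t)\rangle$, $l\le M$. In the first array, given $X$ and $\Gamma$, the rows are independent, and the inputs in row $t$ are i.i.d. with mean $\langle\xi(Z_t),P(U_t)\rangle$. So the design and the outputs have joint law within $o(1)$ of $Q_P$. The same map applied to the second array gives a law within $o(1)$ of $Q'_P$. Pinsker's inequality and data processing prove (iii), uniformly in $P$.

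*Case 2.* Put $\xi=g/(2\sqrt p)$ if $\sup|g|\le2\sqrt p$, and $\xi=0$ otherwise. Then (i) holds. The supremum of $|g|$ is attained at a vertex, so the exceptional event has probability at most

$$2^pP(\chi_q^2>4p)\le2^{q/2}(2/e)^p=o(1/n).$$

We may therefore ignore the truncation in both $Q_P$ and $Q_P'$. Part (ii) follows from $\int gg^T=3^{-k}N^{-1}\sum_S\Gamma_S\Gamma_S^T$ and the law of large numbers.

Given the design, the untruncated responses under $Q_P$ are centered Gaussian with covariance

$$I+\big(\mathcal K(Z_t,Z_{t'})\langle P(U_t),P(U_{t'})\rangle/(4p)\big)_{t,t'} .$$

Under $Q'_P$ the covariance is the diagonal of this matrix. By (A.2) the divergence is at most $n^2/(2N)\to0$, which proves (iii). $\square$

**LEMMA 3.** *If $\xi$ satisfies Lemma 2(i), then for an absolute constant $c_3$,*

$$\mathrm{KL}(Q'_P\,\|\,Q'_{P^0})\le c_3\,n\,\big\||P|^2-|P^0|^2\big\|_\infty^2 .$$

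**PROOF.** Condition on $X_t=(u,z)$ and put $v=|P(u)|^2\in[0,1]$. By rotation invariance, $Y_t$ has the law of $\sqrt v\,\xi_1(z)+\varepsilon_t$, where $\xi_1(z)$ is symmetric and bounded by one. Its density relative to $N(0,1)$ is

$$h_v(y)=E\{\cosh(y\sqrt v\,\xi_1)\,e^{-v\xi_1^2/2}\}\ge e^{-1/2}.$$

Since $\sinh w/w\le\cosh w$, we have $|\partial h_v(y)/\partial v|\le\frac12(1+y^2)\cosh y$. This bound is square integrable under $N(0,1)$. So the $\chi^2$ divergence between the laws for $v$ and $v'$, and hence their Kullback–Leibler divergence, is at most $c_3(v-v')^2$. Average over $X_t$ and sum over the independent observations. $\square$

**A.3. Proofs of Theorems 1(b) and 4(a).** Choose $a\in(0,1]$ with $c_3a^2/2\le1/16$. Let $(G,G^0)$ attain the maximum in (2.3) for $\tau=an^{-1/2}$. With $\Phi=\sup|\phi|^2\ge1$, set

$$P=\Phi^{-1/2}G^{1/2}\phi,\qquad P^0=\Phi^{-1/2}(G^0)^{1/2}\phi .$$

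Then $|P|^2=v_G/\Phi\le1$ and $|P^0|^2=v_{G^0}/\Phi\le1$. Take $\xi$ from Case 1 of Lemma 2, and put $m=\langle\xi,P\rangle$ and $m^0=\langle\xi,P^0\rangle$. Both belong to $\mathcal L_p$.

The columns of $(G^0)^{1/2}$ outside $\Lambda_0$ vanish, so $m^0$ satisfies $\mathcal H_0$. Column $\beta$ of $G^{1/2}$ has squared norm $G_{\beta\beta}$. Thus, on the event in Lemma 2(ii), $\|m_\beta\|^2\ge\lambda_nG_{\beta\beta}/\Phi$. By (2.4),

$$\Delta(m)\ge(a\lambda_n/\Phi)^{1/2}\,\omega(n^{-1/2}). \tag{A.3}$$

Lemmas 2(iii) and 3 and Pinsker's inequality give $\mathrm{TV}(Q_P,Q_{P^0})\le1/4+o(1)$. Hence, at the separation (A.3), the two maximal errors of any test sum to at least $3/4-o(1)$. This proves Theorem 1(b).

The last assertion of Theorem 1 follows by taking $k=\lfloor2/\gamma\rfloor+1$ here and $\eta=1/4$ in part (a). Theorem 4(a) follows from the same argument with Case 2, using only the first $\lceil n^{3/k}\rceil$ coordinates of $z$. $\square$

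**A.4. Proof of Theorem 2.** For $\beta\notin\Lambda_0$,

$$\rho(\beta)=\min\Big[1,\ \min_{e\ne0:\ \beta\pm e\in\Lambda}\tfrac12\{\rho(\beta+e)+\rho(\beta-e)\}\Big], \tag{A.4}$$

since otherwise $\rho(\beta)$ could be increased without violating any constraint.

This also justifies the ruin interpretation. Under any strategy, play ends almost surely, because each move increases $|\beta|^2$ by at least one in expectation. Along the play, $\rho$ is a submartingale, so the probability of missing $\Lambda_0$ is at least $\rho(\beta)$. Equality holds if the gambler quits where $\rho=1$ and otherwise follows a minimizer in (A.4).

Put $L=2q$. Both bounds use the identity $\frac12(|\beta+e|^2+|\beta-e|^2)=|\beta|^2+|e|^2$, where $|e|\ge1$.

*Upper bound.* Let $(G,G^0)$ be feasible in (2.3). All coefficients of $v_G-v_{G^0}$ are at most $c\tau$ in absolute value. If $\rho(\beta)>0$, then $2\beta\notin\Lambda_0+\Lambda_0$ by (4.1), so $v_{G^0}$ has no term $u^{2\beta}$. Comparing coefficients and using $G\succeq0$,

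$$G_{\beta\beta}\le c\tau+\sum_{e\ne0:\ \beta\pm e\in\Lambda}(G_{\beta+e,\beta+e}\,G_{\beta-e,\beta-e})^{1/2}.$$

Let $x_\beta=L^{|\beta|^2}\tau^{-\rho(\beta)}G_{\beta\beta}$ and $x_*=\max_\beta x_\beta$. The sum has at most $q$ terms. As $\tau\le1$ and $\rho\le1$, inequality (4.1) gives

$$x_\beta\le cL^{|\beta|^2}+qx_*/L=cL^{|\beta|^2}+x_*/2 .$$

If $\rho(\beta)=0$, then $x_\beta\le L^{|\beta|^2}$ directly. Hence $x_*\lesssim1$, that is, $G_{\beta\beta}\lesssim\tau^{\rho(\beta)}$ for all $\beta$.

*Lower bound.* Put $y_\beta=L^{|\beta|^2}\tau^{\rho(\beta)}$. Let $G^0$ be diagonal, with entries $y_\beta$ on $\Lambda_0$ and zero elsewhere. Give $G$ the diagonal entries $y_\beta$ on all of $\Lambda$. For each $\beta\notin\Lambda_0$ with $\rho(\beta)<1$, choose a minimizer $e$ in (A.4) and set

$$G_{\beta+e,\beta-e}=G_{\beta-e,\beta+e}=-y_\beta/2 .$$

A pair determines its midpoint, so no entry is assigned twice. All other entries are zero.

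We have $(y_{\beta+e}y_{\beta-e})^{1/2}\ge Ly_\beta$. After rescaling $G$ to unit diagonal, its off-diagonal entries are therefore at most $1/(4q)$ in absolute value. So $G\succeq0$.

The off-diagonal terms cancel the corresponding terms $y_\beta u^{2\beta}$, leaving

$$v_G-v_{G^0}=\tau\sum_{\beta:\ \rho(\beta)=1}L^{|\beta|^2}u^{2\beta}.$$

Dividing both matrices by $\sum_{\beta\in\Lambda}L^{|\beta|^2}$ makes them feasible in (2.3), with $G_{\beta\beta}\gtrsim\tau^{\rho(\beta)}$. Thus $\omega(\tau)\asymp\tau^{\rho_*/2}$, and Theorem 1 gives the rate. $\square$

**A.5. Proof of Corollary 1.** In row (iii) take $\Lambda_1=\{(i,j)\}$. In the other rows take $\Lambda_1=\Lambda\setminus\Lambda_0$. Each listed signal is then equivalent to $\Delta(m)$, by equivalence of norms on polynomials in $u$ and integration over $z$.

We use two facts. The function $\rho$ is convex along arithmetic progressions in $\Lambda$. It also dominates every convex function that vanishes on $\Lambda_0$ and maps $\Lambda$ into $[0,1]$.

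(i) The function $\beta_1\beta_2\cdots\beta_s/D$ satisfies (4.1), since only the first coordinate of $e$ can be nonzero. Convexity in that coordinate gives $\rho(1,\dots,1)\le1/D$. So $\rho_*=1/D$.

(ii) The point $(1,\dots,1)$ is the midpoint of $(2,0,1,\dots,1)$ and $(0,2,1,\dots,1)$, both in $\Lambda_0$. So $\rho_*=0$.

(iii) The convex function $(\beta_1+\beta_2-D)_+/D$ is a lower bound for $\rho$. If $i+j\le D$, the point $(i,j)$ lies between $(i+j,0)$ and $(0,i+j)$, so $\rho(i,j)=0$. Otherwise put $l=i+j-D$. Then $(i,j)$ lies between $(D,l)$ and $(l,D)$. At both of these, $\rho\le l/D$ by convexity along the edges of the square.

(iv) The two facts give $\rho(l)=(l-1)_+/(D-1)$.

(v) We have $\rho(\beta)\ge(\max\{\beta_1,\beta_2\}-1)_+/(D-1)$. Any two distinct points with midpoint $(1,1)$ include one with a coordinate equal to $2$. So (A.4) gives $\rho_*\ge1/(2D-2)$. Conversely, the progression from $(0,1)$ to $(D-1,D)$ gives $\rho(1,2)\le1/(D-1)$, and $(1,1)$ is the midpoint of $(1,0)$ and $(1,2)$. $\square$

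**A.6. Proof of Theorem 3.** (a) Consider the tests that the procedure would run if all earlier decisions were correct. They form a deterministic list of at most $2d+r^2\le3d^2$ tests, each with a correctly specified model. Here $\tau_\eta\lesssim\ell_n^{1/2}$. By Theorems 1(a) and 2, the values of $\rho_*$ in rows (i) and (iv), and (4.2), each errs with probability at most $\eta$. A union bound finishes the proof.

(b) We may decrease $\gamma$, so assume $\gamma<1/(8D)$. Put $p=\lfloor n^\gamma\rfloor-s$. For a graph $H$ on $\{1,\dots,s\}$, let $2sP_H(u)\in\mathbb R^{s^2}$ have the components $u_1^2,\dots,u_s^2$, followed for each $i<j$ by

$$(u_i^2-u_j^2,\ 2u_iu_j)\ \text{ if } ij\in H,\qquad (u_i^2+u_j^2,\ 0)\ \text{ otherwise}.$$

Then $|P_H|\le1$, and the function $|P_H|$ does not depend on $H$. Take $\xi$ from Case 1 of Lemma 2, with $q=s^2$ and $k=\lfloor2/\gamma\rfloor+1$, so that $\lambda_n$ is a constant. Define

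$$m_H=\tfrac12\langle\xi(z),P_H(u)\rangle+\tfrac12f(u,z),\qquad f(u,z)=\frac{u_1+\dots+u_s}{s}\binom p2^{-1}\sum_{i<l\le p}z_iz_l .$$

Clearly $|m_H|\le1$. The first term is even in $u$ and the second is odd, so their corresponding partial derivatives are orthogonal.

On the event in Lemma 2(ii), the norm $\|\partial_{u_j}^2m_H\|$ is at least $\sqrt{\lambda_n}/(2s)$, and so is $\|\partial_{u_i}\partial_{u_j}m_H\|$ for $ij\in H$. The norms $\|\partial_{u_j}m_H\|$ are also bounded below by a constant. For $ij\notin H$, the mixed derivative vanishes identically.

The term $f$ ensures that $\|\partial_{z_i}m_H\|$, $\|\partial_{z_i}\partial_{z_l}m_H\|$ and $\|\partial_{u_j}\partial_{z_i}m_H\|$ are at least $c'p^{-2}\ge c'n^{-2\gamma}$, for all $j\le s$ and distinct $i,l\le p$. This exceeds $K\ell_n^{1/(4D)}$ for large $n$. Hence, with probability tending to one, $m_H\in\mathcal F_n(c)$ for $c=\sqrt{\lambda_n}/(2s)$, and $H(m_H)=H$.

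After the known quantities $f(X_t)/2$ are subtracted from the responses, the sample has law $Q_{P_H/2}$. By Lemma 3, the laws $Q'_{P_H/2}$ all coincide. By Lemma 2(iii), the average success probabilities of any estimator under the $2^{\binom s2}$ priors therefore sum to at most $1+o(1)$. The smallest is at most $2^{-\binom s2}+o(1)$. Conditioning that prior on the event in Lemma 2(ii) changes this by $o(1)$. $\square$

**A.7. Proofs of Theorem 4(b) and (c).** Suppose $p/\log n\to\infty$, and take $k=\lceil3\log n/\log(p/\log n)\rceil=o(\log n)$. For large $n$,

$$\binom pk\ge(p/k)^k\ge(p/\log n)^k\ge n^3 .$$

Theorem 1(b) gives the lower bound in (b). Taking $k=\lfloor2/\gamma\rfloor+1$ gives the lower bound in (c).

For the upper bounds, let $(\phi_\beta^*)$ be the basis of $\operatorname{span}(\phi)$ dual to $(\phi_\beta)$ in $L^2$. Then $m_\beta(z)=\int m(u,z)\phi^*_\beta(u)$ is uniformly bounded. Let $m_\beta^{\le k}$ be its part of degree at most $k$, and put $\Delta_k^2=\sum_{\beta\in\Lambda_1}\|m_\beta^{\le k}\|^2$. Parseval's identity on $\{-1,1\}^p$ bounds the sum of the squared coefficients of $m_\beta$. Hence

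$$\Delta(m)^2\le\Delta_k^2+c\,3^{-(k+1)},\qquad \Delta(m)=\Delta_p. \tag{A.5}$$

An unbiased estimator of $\Delta_k^2$ is

$$T_k=\frac1{n(n-1)}\sum_{t\ne t'}\sum_{\beta\in\Lambda_1}Y_tY_{t'}\,\phi_\beta^*(U_t)\phi_\beta^*(U_{t'})\sum_{|S|\le k}3^{|S|}Z_t^SZ_{t'}^S .$$

The functions $3^{|S|/2}z^S$ are orthonormal, and $E(Y^2\mid X)$ is bounded. Hoeffding's variance formula thus gives

$$\operatorname{Var}T_k\lesssim\Delta_k^2/n+N_k/n^2,\qquad N_k=\sum_{j\le k}\binom pj .$$

By Chebyshev's inequality, thresholding $T_k$ distinguishes $\Delta_k=0$ from $\Delta_k^2\ge c'\sqrt{N_k}/n$ with both errors at most $1/4$.

Taking $k=p$ gives $\delta_n(\mathcal L_p)\lesssim2^{p/4}n^{-1/2}$, which completes (b). For (c), take the largest integer $k$ with $k\gamma<2$. Then $N_k=o(n^2)$ and $k+1\ge2/\gamma$, so (A.5) gives $\delta_n(\mathcal L_p)\lesssim3^{-1/\gamma}+o(1)$, with a constant free of $\gamma$. $\square$
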